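\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm}
\usepackage[total={6.4in,8.6in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{\bf Minimax Regret for Foresighted Online Policy Optimization with Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When individuals arrive in sequence, treating one of them can change the outcomes of those who follow. For a linear contextual bandit with such interference, Xiang, Wang and Cai (2025) bounded two notions of regret by $T^{5/6}$ and $T^{7/10}$, or by $T^{3/4}$ and $T^{1/2+o(1)}$ under further conditions. Their bounds assume a well-conditioned design and include an uncontrolled number of forced actions. We remove both features and prove matching lower bounds. For every weighted-average exposure with bounded total influence, each regret can be made $O(\sqrt T)$, however long the interference lasts. If both actions are optimal on non-degenerate sets of contexts, the minimax long-term regret is, up to constants, the root $\Psi$ of $\Psi=\sum_{t\le T}(\Psi+J_t)^{-1}$, where $J_t$ is the sum of the squared weights up to time $t$. For windows of length $t^\alpha$ the minimax exponent of both regrets is $\min\{\alpha,1/2\}$ with this overlap condition and $\min\{(1+2\alpha)/3,1/2\}$ without it. Under overlap we also obtain valid Wald intervals and the optimal trade-off between regret and estimation error.
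\end{abstract}

\section{Introduction}

A contextual bandit algorithm assigns actions to arriving individuals and learns from their outcomes. With two actions, linear rewards, a margin condition and enough contexts favoring each action, the optimal regret has order $\log T$ \citep{gz}. This theory supposes that an action affects only its recipient. In advertising, pricing and vaccination campaigns it also affects later arrivals, and a good policy has to learn the size of this \emph{interference}.

\citet{xwc} model the interference through a known weighted average $\kappa_t$ of past actions. They derive the optimal foresighted rule and analyze an $\epsilon$-Greedy method with force pulls, called FRONT. They consider a regret $R_1(T)$ that counts the losses realized by time $T$ and a regret $R_2(T)$ that counts all losses caused by time $T$. Their Theorems 8 and 9 give the rates in Table~\ref{tab}. Both theorems assume a \emph{clipping} condition on the smallest eigenvalue of the realized design, and both bounds contain the number of force pulls as an additive term. No lower bound is given, and sharper rates are left open.

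The remaining literature treats different models. Work on bandits with network interference concerns units that act in the same round \citep{xls,wbbr,glv}. Effects that persist over time appear in bandits with aggregated delayed feedback \citep{pb}, with long-horizon rewards \citep{qin} and with memory \citep{ann,lj}. In particular, \citet{lj} show that in linear bandits with a worst-case memory map the optimal regret is, up to logarithms and for fixed dimension, $\sqrt T$ plus the memory length. Such a bound is linear in $T$ when the neighborhood grows linearly.

The difficulty here is that an average of many actions is almost constant, and so is almost collinear with the intercept. This obstacle is known in offline studies of peer effects \citep{hl}. Online, it resembles the uninformative price in dynamic pricing \citep{br,kz}, where the variation of covariates can supply exploration at no cost \citep{qb}. Our lower bounds use the idea of \citet{br} and \citet{kz} that information must be paid for with regret. The new task is to measure how much information an arbitrary weight array supplies for free, and to collect it despite long-range dependence.

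\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{\citet{xwc}} & \multicolumn{2}{c}{Minimax order of $R_1$ and of $R_2$}\\
Window length & $R_1$ & $R_2$ & Margin only & Margin and overlap\\
\midrule
fixed & $T^{5/6}$ & $T^{7/10}$ & $T^{1/3}$ $(\dagger)$ & $\log T$\\
$t^\alpha$, $0<\alpha<1/4$ & $T^{3/4}$ & $T^{1/2+o(1)}$ & $T^{(1+2\alpha)/3}$ $(\dagger)$ & $T^\alpha$\\
$t^\alpha$, $1/4\le\alpha<1/2$ & $T^{3/4}$ & $T^{1/2+o(1)}$ & $T^{1/2}$ & $T^\alpha$\\
$t^\alpha$, $1/2\le\alpha\le1$ & $T^{3/4}$ & $T^{1/2+o(1)}$ & $T^{1/2}$ & $T^{1/2}$\\
\bottomrule
\end{tabular}
\caption{Regret under equal weights (Corollary~\ref{cor}). Our bounds match up to constants, except that entries marked $(\dagger)$ match up to a factor $\log^3T$. The earlier bounds assume clipping, and their force-pull term is omitted here. See Section~\ref{sec:inf} for a caveat on the earlier bounds in the last three rows.}
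\label{tab}
\end{table}

We make three contributions. First, under an overlap condition we \textbf{determine the minimax order of $R_2$ for every weighted-average array} with bounded total influence (Theorem~\ref{thm:overlap}). No stationarity, locality or convergence of $\kappa_t$ is needed, and there is no logarithmic gap.

Second, with neither overlap nor clipping, we show that \textbf{each regret can be made $O(\sqrt T)$} for all such arrays (Theorem~\ref{thm:root}). This is optimal once neighborhoods have size $t^{1/4}$ (Theorem~\ref{thm:lower}). For shorter windows a second policy, which does not use the horizon, attains the smaller minimax rate up to logarithms (Theorem~\ref{thm:any}).

Third, under overlap we give \textbf{valid inference at the best precision that the regret permits} (Theorems~\ref{thm:est}--\ref{thm:overlap}). This covers fixed windows, for which inference was left open.

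Section~\ref{sec:setup} states the model and Section~\ref{sec:method} the two policies. Section~\ref{sec:theory} contains the results. Section~\ref{sec:dis} improves the bounds for FRONT itself under general signed weights and lists what remains open. All proofs are in the appendices.

\section{Problem Formulation}\label{sec:setup}

We recall the model of \citet{xwc} and then define the quantities that govern the regret.

\subsection{Framework}

The contexts $x_t$ are i.i.d., with features $\phi_t=\phi(x_t)\in\mathbb R^{d_1}$ whose first coordinate is $1$. A policy chooses $a_t\in\{0,1\}$, possibly at random, from $x_t$ and the history $\cH_{t-1}$ of earlier contexts, actions and outcomes. For known weights $(w_{ts})_{s<t}$,
\[
y_t=\phi_t^\top\beta_{a_t}+\gamma\kappa_t+e_t=z_t^\top\theta+e_t,\qquad \kappa_t=\sum_{s<t}w_{ts}a_s .
\]
Here $z_t=((1-a_t)\phi_t,a_t\phi_t,\kappa_t)$ and $\theta=(\beta_0,\beta_1,\gamma)$ lie in $\mathbb R^d$ with $d=2d_1+1$. The noise is $e_t=e_t^{(a_t)}$. The pairs $(e_t^{(0)},e_t^{(1)})$ are i.i.d., are independent of the contexts and of the policy's randomization, and have centered $\sigma$-subgaussian coordinates. We write $\|u\|_A^2=u^\top Au$ and take $T\ge2$.

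\subsection{Optimal Policy and Free Information}

Let $\zeta_t=\sum_{s>t}w_{st}$ and $\zeta_{t,T}=\sum_{t<s\le T}w_{st}$. The total gain from treating individual $t$, and the part of it realized by time $T$, are
\[
\Delta_t=\phi_t^\top(\beta_1-\beta_0)+\zeta_t\gamma,\qquad
\Delta_{t,T}=\phi_t^\top(\beta_1-\beta_0)+\zeta_{t,T}\gamma .
\]
The benchmark is the foresighted rule $a_t^*=\ind\{\Delta_t\ge0\}$ \citep[Proposition 1]{xwc}.

Random contexts make $\kappa_t$ fluctuate even under this rule. The resulting information about $\gamma$ is measured by
\[
J_n=\sum_{t\le n}\sum_{s<t}w_{ts}^2 .
\]
For weighted averages, $J_1=0$ and $0\le J_t-J_{t-1}\le1$. Let $\Psi_T$ be the unique positive root of
\begin{equation}\label{eq:psi}
\Psi_T=\sum_{t=1}^T\frac1{\Psi_T+J_t}.
\end{equation}
Informally, spending $m$ on exploration leaves a loss of $1/(m+J_t)$ in round $t$, and \eqref{eq:psi} balances the two costs. The equation gives $1\le\Psi_T\le\sqrt T$. Substituting $\Psi_T\le\sqrt T$ and $J_t\le t-1$, or keeping only the first $n$ terms, then gives
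\begin{equation}\label{eq:psifacts}
\Psi_T\ge\tfrac12\log T,\qquad n/\Psi_T\le\Psi_T+J_n\quad(n\le T).
\end{equation}
When one action is rarely optimal the fluctuations are smaller, and the relevant quantities are
\[
\varphi_n=\min\{\sqrt n,\ n(1+J_n)^{-2/3}\},\qquad \Phi_T=\max_{n\le T}\varphi_n .
\]

\section{The Proposed Methods}\label{sec:method}

Both policies explore by treating with probability $3/4$ over one stretch of time and with probability $1/4$ over the next. This moves the mean of $\kappa_t$, which randomization at a constant rate does not do. It is a temporal version of varying the treated fraction between groups \citep{hh}. The integers $L$ and $t_0$ below are those of Assumptions~\ref{a:w} and \ref{a:b}.

Algorithm~\ref{alg1} explores only at the start, when every neighborhood is still short. It then acts greedily on batches whose free information doubles. With $\eta=0$ it targets $R_2$. A positive $\eta$ tilts the decision slightly toward the gain realized by time $T$, which is what controls $R_1$.

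\begin{algorithm}[ht]
\caption{Two-level warm-up followed by greedy batches}\label{alg1}
\textbf{Input:} horizon $T$, integer $m\ge1$, tilt $\eta\ge0$.
\begin{enumerate}
\item[(1)] Set $\tau_0=(2L+2)m$ and $\tau_k=\min\{t:J_t-J_{\tau_{k-1}}\ge2^km\}$. The batches are $B_0=[1,\tau_0]$ and $B_k=(\tau_{k-1},\tau_k]$.
\item[(2)] Draw $a_t\sim\mathrm{Bernoulli}(3/4)$ for $t\le m$ and $a_t\sim\mathrm{Bernoulli}(1/4)$ for $m<t\le\tau_0$.
\item[(3)] At time $\tau_k$ compute $V_k=\sum_{t\in B_k}z_tz_t^\top$, $\nu_k=\lambda_{\min}(V_k)$ and $\widehat\theta_k=V_k^{-1}\sum_{t\in B_k}z_ty_t$ (zero if $\nu_k=0$). Let $\widetilde\theta_k$ be the nearest point of $\Theta=T^{-1}\mathbb Z^d\cap[-L,L]^d$.
\item[(4)] Accept batch $k$ if $k=0$, or if $\nu_k\ge2\nu_j$ for the previously accepted batch $j$. Set $\vartheta_k=\widetilde\theta_k$ if it is accepted and $\vartheta_k=\vartheta_{k-1}$ otherwise.
\item[(5)] For $t\in B_{k+1}$, compute $\widehat\Delta_t$ and $\widehat\Delta_{t,T}$ with $\vartheta_k$ in place of $\theta$. Let $S_t$ be the point of $[\widehat\Delta_t-\eta,\widehat\Delta_t+\eta]$ nearest to $(\widehat\Delta_t+\widehat\Delta_{t,T})/2$. Take $a_t=\ind\{S_t\ge0\}$.
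\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg2} applies when $\zeta_t\to\zeta_\infty$. It is an elimination method in the sense of \citet{emm}, with the two-level randomization confined to contexts whose best action is still undecided. Put $\psi(x)=(-\phi(x),\phi(x),\zeta_\infty)$. In both algorithms, rounding serves only to limit the number of decision rules that can occur.

\begin{algorithm}[ht]
\caption{Two-level elimination}\label{alg2}
\textbf{Input:} confidence level $\delta\in(0,1/2]$, constant $C_2$.
\begin{enumerate}
\item[(1)] Set $n_k=t_0(2L)^{2k}$, $h_k=\log(n_k/\delta)$ and $\varsigma_k=d+h_k^2$. Let $\cU_1$ be the set of all contexts. Draw $a_t\sim\mathrm{Bernoulli}(3/4)$ for $t\le n_0$.
\item[(2)] In epoch $k\ge1$, that is for $n_{k-1}<t\le n_k$, take the action already assigned to $x_t$ if $x_t\notin\cU_k$. Otherwise treat with probability $3/4$ if $t\le2Ln_{k-1}$, and with probability $1/4$ if not.
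\item[(3)] At time $n_k$ let $G_k=\sum_{t\le n_k}z_tz_t^\top$. Round $(G_k+\varsigma_kI)^{-1}\sum_{t\le n_k}z_ty_t$ to the nearest $\check\theta_k\in n_k^{-1}\mathbb Z^d$. Let $A_k=[G_k]+\varsigma_kI$, where $[\cdot]$ rounds each entry to the nearest integer.
\item[(4)] Put $\omega_k(x)=C_2h_k\|\psi(x)\|_{A_k^{-1}}$ and $\cU_{k+1}=\{x\in\cU_k:|\psi(x)^\top\check\theta_k|\le\omega_k(x)\}$. Permanently assign the action $\ind\{\psi(x)^\top\check\theta_k>0\}$ to each $x\in\cU_k\setminus\cU_{k+1}$.
\end{enumerate}
\end{algorithm}

\section{Theory}\label{sec:theory}

We treat estimation first, then inference, and finally regret.

\subsection{Accuracy of Estimated Parameters}

\begin{assumption}[Weights]\label{a:w}
The weights are nonnegative. There are integers $L,t_0\ge1$ such that $\zeta_t\le L$ and $\sum_sw_{ts}\le1$ for all $t$, and $\sum_sw_{ts}=1$ for $t>t_0$.
\end{assumption}
\begin{assumption}[Boundedness]\label{a:b}
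$\|\phi(x)\|_\infty\le L$, $\|\theta\|_\infty\le L$ and $\E\phi_t\phi_t^\top\succeq\lambda I$, where $\lambda>0$.
\end{assumption}
\begin{assumption}[Margin]\label{a:m}
$\Pr(0<|\Delta_t|<l)\le Ml$ for all $t$ and all $l>0$.
\end{assumption}
\begin{assumption}[Overlap]\label{a:o}
$\E[\phi_t\phi_t^\top\ind\{\pm\Delta_t>0\}]\succeq\lambda I$ for both signs and all $t$.
\end{assumption}

Assumption~\ref{a:w} says that $\kappa_t$ is a weighted average and that each individual has bounded total influence. It holds for all the arrays in the experiments of \citet{xwc}. Assumptions~\ref{a:b} and \ref{a:m} are their boundedness and margin conditions, with a bound on $\theta$ added so that worst-case statements make sense. Assumption~\ref{a:o} is of the type used by \citet{gz}, and we impose it only where stated. None of the assumptions concerns the data generated by the policy.

Fix an array satisfying Assumption~\ref{a:w}. An \emph{instance} consists of the law of the features, the noise law and $\theta$. Let $\mathcal M$ be the class of instances satisfying Assumptions~\ref{a:b} and \ref{a:m}, and let $\mathcal M^+$ be the subclass that also satisfies Assumption~\ref{a:o}. Positive constants $c,C,c_0,C_0,\dots$ depend only on $d_1,L,t_0,\lambda,M,\sigma$. Throughout, $C_0$ and $C_1$ are the constants of Lemma~\ref{l:batch}, and
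\[
\eta_1=C_1\sqrt{(\log T)/m}.
\]

\begin{theorem}[Estimation error]\label{thm:est}
Run Algorithm~\ref{alg1} with $C_0\log T\le m\le T/(2L+2)$ and $\eta\le\eta_1$, and let $k$ be the last batch completed by time $T$. On $\mathcal M^+$,
\[
\E\|\widetilde\theta_k-\theta\|_2^2\le C/(m+J_T).
\]
\end{theorem}

\subsection{Statistical Inference}\label{sec:inf}

\begin{theorem}[Asymptotic normality]\label{thm:clt}
In the setting of Theorem~\ref{thm:est}, fix an instance in $\mathcal M^+$ with positive noise variances and a vector $v\ne0$. As $T\to\infty$,
\[
\frac{v^\top(\widehat\theta_k-\theta)}{\widehat s}\stackrel{D}{\longrightarrow}\mathcal N(0,1),\qquad
\widehat s^{\,2}=\sum_{t\in B_k}(v^\top V_k^{-1}z_t)^2(y_t-z_t^\top\widehat\theta_k)^2 .
\]
\end{theorem}

The rate for $\gamma$ is in general slower than $\sqrt T$, in contrast with Theorem 7 of \citet{xwc}. To see why, let $\iota$ be the first basis vector of $\mathbb R^{d_1}$ and suppose that $\kappa_t\to\kappa_\infty$ in probability. For $u=(\kappa_\infty\iota,\kappa_\infty\iota,-1)$ we have $u^\top z_t=\kappa_\infty-\kappa_t\to0$, so the limit of $T^{-1}\sum_tz_tz_t^\top$ is singular. The proof of their Theorem 7 inverts this limit. It therefore does not cover features with an intercept, and neither does the proof of their Theorem 8, which relies on it. Theorem~\ref{thm:overlap}(iii) shows that the slower rate is unavoidable.

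\subsection{Regret Analysis}

The regret $R_1(T)$ is the expected total outcome of the first $T$ individuals under $(a_t^*)$ minus that under the policy. The regret $R_2(T)$ also counts the later effects of the first $T$ actions. Exchanging the order of summation gives
\[
R_1(T)=\sum_{t\le T}\E\,\Delta_{t,T}(a_t^*-a_t),\qquad
R_2(T)=\sum_{t\le T}\E r_t,\quad r_t=|\Delta_t|\,\ind\{a_t\ne a_t^*\}.
\]
Terms of $R_1$ can be negative. \citet{xwc} work with their absolute values, which gives an upper bound on $R_1$; we use the definition itself. Clearly
\begin{equation}\label{eq:pending}
|R_1(T)-R_2(T)|\le LD_T,\qquad D_T=\sum_{t\le T}(\zeta_t-\zeta_{t,T}).
\end{equation}

Upper bounds on $R_1$ are stated for instances \emph{without ties}, meaning that $\Pr(\Delta_t=0)=0$ for all $t$. The earlier proof for $R_1$ also omits the tie event. All lower bounds assume $d_1\ge2$, $\lambda\le10^{-3}$, $M\ge4$, $\sigma\ge1$ and $T\ge C$. They use instances without ties and apply to policies that know $T$.

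\subsubsection{With Overlap}

\begin{theorem}[Minimax regret with overlap]\label{thm:overlap}
Let the array satisfy Assumption~\ref{a:w}.
\begin{enumerate}
\item[(i)] Let $m\ge2C_0\Psi_T$. On $\mathcal M^+$, Algorithm~\ref{alg1} with $\eta=0$ has $R_2(T)\le Cm$. With $\eta=\eta_1$ and without ties it has $R_1(T)\le Cm$.
\item[(ii)] Every policy has $\sup_{\mathcal M^+}R_2(T)\ge c\Psi_T$. Hence
\[
c\,\Psi_T\le\inf_{\rm policies}\ \sup_{\mathcal M^+}R_2(T)\le C\,\Psi_T .
\]
\item[(iii)] If a policy has $\sup_{\mathcal M^+}R_2(T)\le R$, then every estimator $\check\gamma$ based on $\cH_T$ has $\sup_{\mathcal M^+}\E(\check\gamma-\gamma)^2\ge c/(R+J_T)$.
\end{enumerate}
\end{theorem}

By (i), (iii) and Theorem~\ref{thm:est}, varying $m$ traces the optimal trade-off between regret and estimation error, up to constants. If $J_T=o(T)$, a mean squared error of order $1/T$ throughout $\mathcal M^+$ requires linear worst-case regret.

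\subsubsection{Without Overlap}

\begin{theorem}[Regret bound without overlap]\label{thm:root}
Let the array satisfy Assumption~\ref{a:w} and take $m=\lceil C_0\sqrt T\rceil$. On $\mathcal M$, Algorithm~\ref{alg1} with $\eta=0$ has $R_2(T)\le C\sqrt T$. With $\eta=\eta_1$ and without ties it has both $R_1(T)\le C\sqrt T$ and $R_2(T)\le C\sqrt T\log T$.
\end{theorem}

\begin{theorem}[Lower bounds for both regrets]\label{thm:lower}
Let the array satisfy Assumption~\ref{a:w}. Every policy has
\[
\sup_{\mathcal M}R_2(T)\ge c\,\Phi_T,\qquad \sup_{\mathcal M}R_1(T)\ge c\,\varphi_T,\qquad
\sup_{\mathcal M^+}R_1(T)\ge c\min\Big\{\sqrt T,\frac T{1+J_T}\Big\}.
\]
\end{theorem}

Thus both minimax regrets over $\mathcal M$ have exact order $\sqrt T$ whenever $J_T=O(T^{3/4})$. The next theorem treats larger $J_T$ under a regularity condition on the array.

\begin{theorem}[Regret bound without the horizon]\label{thm:any}
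Suppose that Assumptions~\ref{a:w} and \ref{a:b} hold, that $\zeta_t\to\zeta_\infty$, and that $w_{ts}=0$ for $s\le t/L$. Run Algorithm~\ref{alg2} with a sufficiently large constant $C_2$. With probability at least $1-\delta$, for all $T$,
\[
\sum_{t\le T}\E(r_t\mid\cH_{t-1})\le C\,\Gamma_T\log^3(T/\delta)+L\sum_{t\le T}|\zeta_t-\zeta_\infty| .
\]
One may take $\Gamma_T=\sqrt T$ with no margin condition, $\Gamma_T=\Phi_T$ on $\mathcal M$, and $\Gamma_T=\Psi_T$ on $\mathcal M^+$. With $\delta=1/T$ the same bound holds for $R_2(T)$.
\end{theorem}

\subsubsection{Equal Weights}

Let $g(t)=\lfloor\rho t^\alpha\rfloor$ with $0\le\alpha\le1$ and $\rho>0$, where $\rho\ge1$ if $\alpha=0$ and $\rho<1$ if $\alpha=1$. Put $w_{ts}=1/g(t)$ for $\max\{1,t-g(t)\}\le s<t$, and $w_{ts}=0$ otherwise.

\begin{corollary}[Minimax regret with equal weights]\label{cor}
Let $L$ and $t_0$ be large enough in terms of $\alpha$ and $\rho$. The minimax value of $R_2(T)$, and that of $R_1(T)$ over instances without ties, have the following orders.
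\begin{enumerate}
\item[(i)] Over $\mathcal M^+$: $\log T$ if $\alpha=0$, and $T^{\min\{\alpha,1/2\}}$ if $\alpha>0$.
\item[(ii)] Over $\mathcal M$: $\sqrt T$ if $\alpha\ge1/4$, and between $T^{(1+2\alpha)/3}$ and $T^{(1+2\alpha)/3}\log^3T$ if $\alpha<1/4$.
\end{enumerate}
If $\alpha\le1/2$ or $\alpha=1$, the bound of Theorem~\ref{thm:any} matches these orders up to logarithms on both classes at once.
\end{corollary}

For example, the window $\lfloor20t^{0.2}\rfloor$ simulated by \citet{xwc} has exponent $1/5$ with overlap and $7/15$ without it.

\section{Discussions}\label{sec:dis}

\subsection{Other Weight Arrays}

Theorem 9 of \citet{xwc} allows signed and unnormalized weights, at the price of clipping. Its rates can be improved in that generality too, for FRONT itself. Recall that, outside a fixed warm-up and a set $\mathcal F_T$ of force pulls, FRONT randomizes with probability $\epsilon_t$ and otherwise plugs the current least squares estimator into $a_t^*$.

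\begin{proposition}[Sharper bounds for FRONT]\label{prop}
Let the absolute row and column sums of $(w_{ts})$ be bounded, and let Assumptions~\ref{a:b} and \ref{a:m} hold. Suppose that $t\epsilon_t\to\infty$ and that $\lambda_{\min}(\sum_{s\le t}z_sz_s^\top)\ge c_*t\epsilon_t$ for some $c_*>0$ and all $t$ beyond a fixed time. With $v_t=\log(t+1)/(t\epsilon_t)$, FRONT has
\[
R_2(T)=O\Big(\sum_{t\le T}(\epsilon_t+v_t)+\E|\mathcal F_T|\Big),\qquad
R_1(T)\le O\Big(\sum_{t\le T}(\epsilon_t+\sqrt{v_t})+\E|\mathcal F_T|\Big),
\]
the latter for instances without ties.
\end{proposition}

Taking $\epsilon_t$ of order $t^{-1/2}\log t$ replaces $T^{7/10}$ by $\sqrt T\log T$. Taking $\epsilon_t$ of order $(t^{-1}\log t)^{1/3}$ replaces $T^{5/6}$ by $T^{2/3}\log^{1/3}T$.

\subsection{Conclusions and Future Work}

Under overlap, the cost of learning with weighted-average interference depends on the weights only through $(J_t)$, up to constants. With or without overlap it never exceeds order $\sqrt T$. Three questions remain. Without overlap, our bounds leave a logarithmic gap for short windows, and they leave the range from $\Phi_T$ to $\sqrt T$ for irregular arrays with large $J_T$. The bounds that are sharp up to constants use the horizon, as does our $\sqrt T$ bound on $R_1$ for windows longer than $\sqrt t$. Finally, we have not tracked the dependence on the dimension or tuned the constants for practical use.

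\appendix
\numberwithin{equation}{section}

\section{Proof of Main Results}

The lemmas used here are stated and proved in Appendix~\ref{app:lem}. We record three elementary facts. By Jensen's inequality and Assumption~\ref{a:w}, for any reals $v_s$,
\begin{equation}\label{eq:op}
\sum_{t\le n}\Big(\sum_{s<t}w_{ts}v_s\Big)^2\le L\sum_{s\le n}v_s^2 .
\end{equation}
In Algorithm~\ref{alg1}, $J_{\tau_{k+1}}\le\tau_0+\sum_{j=1}^{k+1}(2^jm+1)$, so
\begin{equation}\label{eq:batch}
m+J_t\le C2^km\qquad(t\le\tau_{k+1}).
\end{equation}
On $\mathcal M^+$, with $l_0=\lambda/(2d_1L^2M)$, the margin and overlap conditions give
\begin{equation}\label{eq:l0}
\E[\phi_t\phi_t^\top\ind\{\pm\Delta_t\ge l_0\}]\succeq(\lambda-d_1L^2Ml_0)I=(\lambda/2)I .
\end{equation}

\subsection{Theorem~\ref{thm:est} (Estimation error)}

\begin{proof}
By Lemma~\ref{l:batch}, $\nu_k\ge c_02^km$ with probability at least $1-3/T$. On this event use \eqref{eq:cond} and $\|\widetilde\theta_k-\theta\|_2\le\|\widehat\theta_k-\theta\|_2+\sqrt d/T$. Off it, the error of $\widetilde\theta_k$ is bounded. Since $2^km\le T$, the mean squared error is at most $C/(2^km)$. As $T<\tau_{k+1}$, \eqref{eq:batch} finishes the proof.
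\end{proof}

\subsection{Theorem~\ref{thm:clt} (Asymptotic normality)}

\begin{proof}
Condition on the $\sigma$-field $\mathcal G_k$ of Lemma~\ref{l:batch}. Work on the $\mathcal G_k$-measurable event $\{\nu_k\ge c_0m\}$, whose probability tends to one. With $\xi_t=v^\top V_k^{-1}z_t$, the numerator is $\sum_{t\in B_k}\xi_te_t$, a sum of conditionally independent centered terms. We have $\sum_t\xi_t^2=v^\top V_k^{-1}v$, so Cauchy--Schwarz gives
\[
\max_t\xi_t^2\Big/\sum_t\xi_t^2\le\max_tz_t^\top V_k^{-1}z_t\le C/m\to0 .
\]
The conditional variance $s^2$ of the numerator is comparable to $\sum_t\xi_t^2$. The noise has bounded third and fourth moments. Hence the Berry--Esseen theorem gives $\sum_t\xi_te_t/s\to\mathcal N(0,1)$, and Chebyshev's inequality gives $\sum_t\xi_t^2e_t^2/s^2\to1$ in probability. Each residual differs from $e_t$ by at most $C\|\widehat\theta_k-\theta\|_2$, which is $o_p(1)$ by \eqref{eq:cond}. So $|\widehat s-(\sum_t\xi_t^2e_t^2)^{1/2}|=o_p(s)$, and Slutsky's theorem applies.
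\end{proof}

\subsection{Theorem~\ref{thm:overlap} (Minimax regret with overlap)}

\begin{proof}
\textbf{Step 1: The loss in one round.} This step holds on all of $\mathcal M$. Let $t\in B_{k+1}$, and let $\varepsilon_k$ be as in Lemma~\ref{l:batch}. Since $|S_t-\Delta_t|\le\varepsilon_k+\eta$, a mistake requires $|\Delta_t|\le\varepsilon_k+\eta$. Thus
\begin{equation}\label{eq:one2}
\E(r_t\mid\cH_{t-1})\le M(\varepsilon_k+\eta)^2 .
\end{equation}
Now suppose that $\varepsilon_k\le\eta$ and $\Delta_{t,T}(a_t^*-a_t)>0$. If $a_t^*=1$, then $\Delta_t\ge0$, $\Delta_{t,T}>0$ and $S_t<0\le\widehat\Delta_t+\eta$. So $S_t$ is not the right endpoint of its interval, and $(\widehat\Delta_t+\widehat\Delta_{t,T})/2\le S_t<0$. If $a_t^*=0$, then $\Delta_t<0$, $\Delta_{t,T}<0$ and $\widehat\Delta_t-\eta<0\le S_t$, so $(\widehat\Delta_t+\widehat\Delta_{t,T})/2\ge S_t\ge0$. In both cases $|\Delta_t|+|\Delta_{t,T}|\le2\varepsilon_k$. Without ties, it follows that
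\begin{equation}\label{eq:one1}
\E\{\Delta_{t,T}(a_t^*-a_t)\mid\cH_{t-1}\}\le4M\varepsilon_k^2\qquad\text{if }\varepsilon_k\le\eta .
\end{equation}

\textbf{Step 2: Proof of (i).} If $\tau_0>T$ the claim is trivial. Otherwise Lemma~\ref{l:batch} applies, by \eqref{eq:psifacts}. The warm-up costs at most $Cm$. The conditional losses are bounded, so the complement of the event $\cE$ contributes at most $C$. Use \eqref{eq:one2} for $R_2$ and \eqref{eq:one1} for $R_1$. By Lemma~\ref{l:batch} and \eqref{eq:batch}, the rest is at most $C\sum_t(m+J_t)^{-1}\le C\Psi_T\le Cm$.

\textbf{Step 3: A family of instances.} Let $\phi_t=(1,X_t,\dots)$, where any further coordinates are independent random signs. Let the noise be standard normal and
\begin{equation}\label{eq:family}
y_t=a_tX_t+\gamma(\kappa_t-p)+e_t .
\end{equation}
This is the model with $\beta_0=(-p\gamma,0,\dots,0)$ and $\beta_1=(-p\gamma,1,0,\dots,0)$, and $\Delta_t=X_t+\zeta_t\gamma$. If $X$ is uniform on $[1/2,1]$ or on $[-1,-1/2]$, the second moment matrix of $(1,X)$ has determinant $1/48$ and trace $19/12$. Its smallest eigenvalue is therefore at least $1/76$.

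Write $\Psi=\Psi_T$. Take $p=1/2$, $X_t$ uniform on $[-1,1]$, and $|\gamma|\le\gamma_0=(2L\sqrt\Psi)^{-1}$. Then $|\zeta_t\gamma|\le1/2$, so these instances lie in $\mathcal M^+$. Give $\gamma$ the prior density $\gamma_0^{-1}\cos^2\{\pi\gamma/(2\gamma_0)\}$, whose Fisher information is $\pi^2/\gamma_0^2\le C\Psi$. Let $\bar R$ be the prior mean of $R_2(T)$.

Put $p_t=\E(a_t\mid\cH_{t-1})$, a function of the history that does not involve $\gamma$, and $p_t^*=(1+\zeta_t\gamma)/2$. The conditional probability of a mistake is at least $|p_t-p_t^*|$, and $\Pr(|\Delta_t|\le l)\le l$. Hence
\begin{equation}\label{eq:quad}
\E_\gamma(r_t\mid\cH_{t-1})\ge\int_0^\infty(|p_t-p_t^*|-l)_+\,dl=\tfrac12(p_t-p_t^*)^2 .
\end{equation}

\textbf{Step 4: Information is bounded by regret.} The Fisher information about $\gamma$ in $\cH_n$ is $\sum_{t\le n}\E_\gamma(\kappa_t-1/2)^2$. For $t>t_0$,
\[
\kappa_t-\tfrac12=\sum_sw_{ts}(a_s-p_s)+\sum_sw_{ts}(p_s-\tfrac12).
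\]
The terms of the first sum are martingale differences. By \eqref{eq:op}, \eqref{eq:quad} and \eqref{eq:psifacts}, the information for $n\le T$ is at most
\[
t_0+2J_n+2L\sum_{s\le n}\E_\gamma(p_s-\tfrac12)^2\le C\{1+J_n+R_2(T)+n/\Psi\}\le C\{\Psi+J_n+R_2(T)\}.
\]
The van Trees inequality \citep{gl} says that the Bayes squared error is at least the reciprocal of the sum of the prior information and the mean Fisher information. It applies because the likelihood is a product of Gaussian densities and factors free of $\gamma$, and the prior vanishes at its endpoints. So every $\cH_n$-measurable $\check\gamma$ satisfies
\begin{equation}\label{eq:vt}
\E(\check\gamma-\gamma)^2\ge c/(\Psi+J_n+\bar R).
\end{equation}

\textbf{Step 5: Proof of (ii) and (iii).} When $\zeta_t>0$, apply \eqref{eq:vt} to $\check\gamma=(2p_t-1)/\zeta_t$. By \eqref{eq:quad},
\[
\bar R\ge c\sum_{t\le T}\frac{\zeta_t^2}{\Psi+J_t+\bar R}.
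\]
Summing the rows of the array gives $\sum_{t\le n}\zeta_t\ge n-t_0$. Since $\zeta_t^2-1\ge2(\zeta_t-1)$, all partial sums of $\zeta_t^2-1$ are at least $-2t_0$. Summation by parts against the nonincreasing sequence $(\Psi+J_t)^{-1}$ yields
\[
\sum_{t\le T}\frac{\zeta_t^2}{\Psi+J_t}\ge\Psi-\frac{2t_0}\Psi\ge\frac\Psi2
\]
for $T\ge C$, by \eqref{eq:psifacts}. If $\bar R\le\Psi$, the last two displays give $\bar R\ge c\Psi$. This proves (ii). In (iii) we have $R\ge\bar R\ge c\Psi$, so the claim follows from \eqref{eq:vt} with $n=T$.
\end{proof}

\subsection{Theorem~\ref{thm:root} (Regret bound without overlap)}

\begin{proof}
Repeat Step 2 of the preceding proof, using only part (a) of Lemma~\ref{l:batch}. From \eqref{eq:one2} we get $R_2(T)\le C(m+T/m+T\eta^2)$. For $\eta=\eta_1$, \eqref{eq:one1} gives $R_1(T)\le C(m+T/m)$. Substitute $m=\lceil C_0\sqrt T\rceil$.
\end{proof}

\subsection{Theorem~\ref{thm:lower} (Lower bounds for both regrets)}

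\begin{proof}
\textbf{Step 1: Two instances.} Fix $n\ge2t_0$. For the class $\mathcal M$ take $p=0$ and $\varphi=\varphi_n$. For $\mathcal M^+$ take $p=1/3$ and $\varphi=\min\{\sqrt n,n/(1+J_n)\}$. Set
\[
\gamma_0=c_1\sqrt{\varphi/n},\qquad q=\gamma_0/(256L),
\]
where $c_1\le1/(4L)$ is chosen below. Use \eqref{eq:family} with $\gamma\in\{0,\gamma_0\}$. Let $X_t$ be uniform on $[1/2,1]$ with probability $p$, uniform on $[-q,0]$ with probability $q$, and uniform on $[-1,-1/2]$ otherwise. Its density is at most $2$. By the eigenvalue bound after \eqref{eq:family}, both instances lie in the required class. We show that each of $R_1(n)$ and $R_2(n)$ is at least $cnq^2$, which has order $\varphi$, on one of them.

Let $\mathcal S=\{t\le n:\zeta_{t,n}\ge1/4\}$. Since $\sum_{t\le n}\zeta_{t,n}\ge n/2$, we have $|\mathcal S|\ge n/(4L)$. Let $\chi\in[0,1]$ be the average over $t\in\mathcal S$ of
\[
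\Pr(a_t=1\mid\cH_{t-1},\ -q\le X_t\le-q/2).
\]
It is the same function of the history in both instances. When $\gamma=0$ the two regrets have a common value $R^0\ge|\mathcal S|(q^2/4)\E_0\chi$. If $R^0>|\mathcal S|q^2/16$ we are done. So assume $R^0\le|\mathcal S|q^2/16$, which gives $\E_0\chi\le1/4$.

\textbf{Step 2: The instances are hard to distinguish.} When $\gamma=0$, the $a_s^*$ are i.i.d.\ Bernoulli$(p)$. For $t>t_0$,
\[
|\kappa_t-p|\le\Big|\sum_sw_{ts}(a_s^*-p)\Big|+\sum_sw_{ts}\ind\{-q\le X_s\le0\}+\sum_sw_{ts}\ind\{a_s\ne a_s^*,\,|X_s|\ge\tfrac12\}.
\]
Summed over $t\le n$, the second moments of the three terms are at most $pJ_n$, $qJ_n+nq^2$ and $2LR^0$, the last by \eqref{eq:op}. The Kullback--Leibler divergence between the two laws of $\cH_n$ is therefore
\[
\frac{\gamma_0^2}2\sum_{t\le n}\E_0(\kappa_t-p)^2\le C\{\gamma_0^2+p\gamma_0^2J_n+\gamma_0^3J_n+n\gamma_0^4\}\le Cc_1^2 .
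\]
Choose $c_1$ so that this is at most $1/8$. By Pinsker's inequality the total variation distance is at most $1/4$, so $\E_{\gamma_0}\chi\le1/2$.

\textbf{Step 3: The regret when $\gamma=\gamma_0$.} If $|X_t|\ge1/2$, then $\Delta_t$ and $\Delta_{t,n}$ have the same sign, so the summands of both regrets are nonnegative. If $X_t\in[-q,0]$, then $-q\le\Delta_{t,n}\le\Delta_t$, so the summands are at least $-q$. If moreover $t\in\mathcal S$, then $\Delta_{t,n}\ge\gamma_0/8$, and they are at least $(1-a_t)\gamma_0/8$. Hence both regrets are at least
\[
|\mathcal S|\,\frac q2\,\frac{\gamma_0}8\,(1-\E_{\gamma_0}\chi)-nq^2\ge\frac{nq\gamma_0}{128L}-nq^2=nq^2 .
\]
Taking $n=T$ proves the claims for $R_1$. For $R_2$, which is nondecreasing in $T$, take the $n$ that maximizes $\varphi_n$. Since $\varphi_T\ge T^{1/3}$, this $n$ is at least $2t_0$ when $T\ge C$.
\end{proof}

\subsection{Theorem~\ref{thm:any} (Regret bound without the horizon)}

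\begin{proof}
Write $\Delta_\infty(x)=\psi(x)^\top\theta$, and let $\E_x$ denote integration over a fresh context.

\textbf{Step 1: Confidence bounds.} Since $\|[G_k]-G_k\|_{\rm op}\le d/2$, the matrix $A_k$ lies between $\frac12(G_k+\varsigma_kI)$ and $\frac32(G_k+\varsigma_kI)$, and $A_k\succeq h_k^2I$. In the norm of $G_k+\varsigma_kI$, the ridge estimator has error at most
\[
\Big\|\sum_{t\le n_k}z_te_t\Big\|_{(G_k+\varsigma_kI)^{-1}}+\sqrt{\varsigma_k}\,\|\theta\|_2 .
\]
By \eqref{eq:aps} this is at most $Ch_k$ with probability at least $1-\delta/n_k$. Rounding adds at most $Ch_k$. So, for large $C_2$, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:conf}
\|\check\theta_k-\theta\|_{A_k}\le C_2h_k\quad\text{for all }k\ge1 .
\end{equation}
On this event, every assigned action agrees with the sign of $\Delta_\infty$, we have $|\Delta_\infty|\le2\omega_k$ on $\cU_{k+1}$, and $\|\check\theta_k-\theta\|_2\le C_2$.

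\textbf{Step 2: Comparison with the population design.} The values $(\check\theta_j,[G_j])_{j<k}$ determine a plan, in the sense of Appendix~\ref{app:lem}, up to time $n_k$. Under \eqref{eq:conf} they lie in a deterministic set of size at most $\prod_{j<k}(Cn_j)^{d+d^2}\le e^{Ch_k^2}$. Apply Lemma~\ref{l:conc} to each of these plans, with $B=[1,n_k]$ and $h$ a large multiple of $h_k^2$. After a union bound over plans and over $k$, with probability at least $1-\delta$ both \eqref{eq:conf} and
\begin{equation}\label{eq:pop}
\bar G_k+I\preceq CA_k\quad\text{for all }k\ge1
\end{equation}
hold. Here $\bar G_k$ is the population matrix of the realized plan, computed as if that plan had been fixed in advance. We work on this event.

\textbf{Step 3: A lower bound on $\bar G_k$.} Put $n=n_k$, $q=\E_x\ind_{\cU_k}$ and $\Sigma=\E_x[\phi\phi^\top\ind_{\cU_k}]$. For $u=(u_0,u_1,u_\gamma)$ let $v=u_1-u_0$. The sets $\cU_j$ are nested, so in every round $t\le n$ the action on $\cU_k$ is a coin with variance $3/16$. Hence the variance terms in \eqref{eq:id} give
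\[
u^\top\bar G_ku\ge\tfrac3{16}\,(n\,v^\top\Sigma v+qJ_nu_\gamma^2).
\]
Next take $t\in(Ln_{k-1},2Ln_{k-1}]$ and $t'\in(2L^2n_{k-1},n]$. Because $w_{ts}=0$ for $s\le t/L$, all neighbors of $t$ lie in the first part of epoch $k$, and all neighbors of $t'$ lie in the second part. Under the plan, therefore,
\[
\E z_t^\top u-\E z_{t'}^\top u=\tfrac12\{\E_x[\phi^\top v\,\ind_{\cU_k}]+qu_\gamma\}.
\]
There are $n/(4L)$ disjoint such pairs, and $(\E_x[\phi^\top v\,\ind_{\cU_k}])^2\le v^\top\Sigma v$. So the mean terms in \eqref{eq:id}, with the previous bound, give $nq^2u_\gamma^2\le Cu^\top\bar G_ku$. Altogether,
\[
u^\top(\bar G_k+I)u\ge c\{v^\top(n\Sigma+I)v+(1+qJ_n+nq^2)u_\gamma^2\}.
\]
Since $\psi^\top u=\phi^\top v+\zeta_\infty u_\gamma$, Cauchy--Schwarz and \eqref{eq:pop} give
\[
\omega_k^2\le Ch_k^2\{\phi^\top(n\Sigma+I)^{-1}\phi+(1+qJ_n+nq^2)^{-1}\}.
\]
Integrating over $\cU_k$, we obtain
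\begin{equation}\label{eq:width}
\E_x[\omega_k^2\ind_{\cU_k}]\le Ch_k^2\Big\{\frac1n+\frac q{1+qJ_n+nq^2}\Big\}.
\end{equation}

\textbf{Step 4: The loss in one round.} The loss $r_t=(\Delta_t)_+-a_t\Delta_t$ is $1$-Lipschitz in $\Delta_t$. So in epoch $k+1$,
\[
\E(r_t\mid\cH_{t-1})\le Q_k+L|\zeta_t-\zeta_\infty|,\qquad Q_k=\E_x[|\Delta_\infty|\ind_{\cU_{k+1}}].
\]
By Cauchy--Schwarz and \eqref{eq:width}, $Q_k\le2(q\,\E_x[\omega_k^2\ind_{\cU_k}])^{1/2}\le Ch_k/\sqrt n$.

On $\mathcal M$, Fatou's lemma passes the margin condition to $\Delta_\infty$. The right side of \eqref{eq:width} is at most $Ch_k^2/(1+J_n)$. Splitting at $|\Delta_\infty|=l$ with $l=(1+J_n)^{-1/3}$ gives
\[
Q_k\le Ml^2+4l^{-1}\E_x[\omega_k^2\ind_{\cU_k}]\le Ch_k^2(1+J_n)^{-2/3}.
\]

On $\mathcal M^+$, \eqref{eq:l0} with large $t$ gives $\E_x[\phi\phi^\top\ind\{\pm\Delta_\infty>0\}]\succeq(\lambda/2)I$. The action favored by $\Delta_\infty$ always has probability at least $1/4$, so the realized plan is balanced. By Lemma~\ref{l:pop} and \eqref{eq:pop}, $\sup_x\omega_k(x)^2\le Ch_k^2/(1+J_n)$. The margin condition then gives $Q_k\le Ch_k^2/(1+J_n)$.

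\textbf{Step 5: Summation.} By \eqref{eq:psifacts}, $\min\{\sqrt n,n/(1+J_n)\}\le2\Psi_T$ for $n\le T$. So in each of the three cases $n_kQ_k\le C\Gamma_T\log^2(T/\delta)$ whenever $n_k<T$. There are at most $\log T$ such $k\ge1$, epoch $k+1$ has at most $4L^2n_k$ rounds, and the rounds up to $n_1$ cost at most $C$. Summing proves the bound. When $\delta=1/T$, the failure event adds at most $C$ to the expectation.
\end{proof}

\subsection{Corollary~\ref{cor} (Minimax regret with equal weights)}

\begin{proof}
Let $\alpha<1$ and let $s$ be large. Beyond $s$, the function $g$ grows by at most one per step. So $s$ influences exactly the individuals $s+1,\dots,s+\ell_s$, where $\ell_s=g(s+\ell_s)=O(s^\alpha)$. Therefore $1\le\zeta_s\le\ell_s/g(s)\to1$. Also $D_T\le\ell_T$ for large $T$, and $\sum_{s\le T}\zeta_s\le T+D_T$. It follows that
\[
D_T+\sum_{s\le T}|\zeta_s-1|=O(T^\alpha).
\]
For $\alpha=1$ and large $s$,
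\[
\zeta_s=\sum_{s<t\le s/(1-\rho)}\frac1{\lfloor\rho t\rfloor}=\frac1\rho\log\frac1{1-\rho}+O(1/s),
\]
so $\sum_{s\le T}|\zeta_s-\zeta_\infty|=O(\log T)$. In all cases, Assumption~\ref{a:w} and the conditions on the array in Theorem~\ref{thm:any} hold for large $L$ and $t_0$. Moreover $J_T\asymp T^{1-\alpha}$ for $\alpha<1$, and $J_T\asymp\log T$ for $\alpha=1$.

The upper bounds in (i) follow from Theorem~\ref{thm:overlap}(i) and $\Psi_T\le\min\{\sqrt T,\sum_t(1+J_t)^{-1}\}$. For $\alpha>0$ the lower bounds follow from Theorems~\ref{thm:overlap}(ii) and \ref{thm:lower}, since $2\Psi_T\ge\min\{\sqrt T,T/(1+J_T)\}$. For $\alpha=0$ they follow from Theorem~\ref{thm:overlap}(ii), \eqref{eq:psifacts} and \eqref{eq:pending}.

In (ii), $\Phi_T\asymp\varphi_T\asymp T^{\min\{(1+2\alpha)/3,1/2\}}$, so Theorem~\ref{thm:lower} gives the lower bounds. The upper bounds come from Theorem~\ref{thm:root} if $\alpha\ge1/4$, and from Theorem~\ref{thm:any} and \eqref{eq:pending} otherwise. The last claim follows from the bounds on $\sum_s|\zeta_s-\zeta_\infty|$ above.
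\end{proof}

\subsection{Proposition~\ref{prop} (Sharper bounds for FRONT)}

\begin{proof}
For large $t$ the matrix $G=\sum_{s\le t}z_sz_s^\top$ satisfies $G\succeq I$, so $G^{-1}\preceq2(G+I)^{-1}$. The squared error of the least squares estimator is thus at most $2\|\sum_{s\le t}z_se_s\|^2_{(G+I)^{-1}}/\lambda_{\min}(G)$. By \eqref{eq:aps} and clipping, this is $O(v_t)$ with probability at least $1-t^{-2}$. On that event the greedy action at time $t+1$ is wrong only if $|\Delta_{t+1}|=O(\sqrt{v_t})$. By the margin condition this adds $O(v_t)$ to $R_2$ and, without ties, $O(\sqrt{v_t})$ to $R_1$. Each warm-up round, random action, force pull or failure of the event costs $O(1)$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:lem}

We use the self-normalized inequality of \citet[Theorem 1]{aps} in the following form. For any policy, any fixed $n$, $\varsigma>0$ and $\delta'\in(0,1)$, and $G=\sum_{t\le n}z_tz_t^\top$, with probability at least $1-\delta'$,
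\begin{equation}\label{eq:aps}
\Big\|\sum_{t\le n}z_te_t\Big\|^2_{(G+\varsigma I)^{-1}}\le\sigma^2\log\det(I+G/\varsigma)+2\sigma^2\log(1/\delta').
\end{equation}

Generate the coins of both algorithms from i.i.d.\ uniform variables $U_t$. A \emph{plan} is a deterministic sequence of measurable maps $f_t$, with actions $a_t=f_t(x_t,U_t)$. All plans are run on the same variables $(x_t,U_t)$. For a plan and a set of rounds $B$, write $V=\sum_{t\in B}z_tz_t^\top$, and call $\bar V=\E V$ the population matrix. For $u=(u_0,u_1,u_\gamma)$ put $b_t=\phi_t^\top u_{a_t}$, so that $z_t^\top u=b_t+u_\gamma\kappa_t$. Under a plan the pairs $(b_t,a_t)$ are independent, and therefore
\begin{equation}\label{eq:id}
u^\top\bar Vu=\sum_{t\in B}\Big\{(\E z_t^\top u)^2+\Var(b_t)+u_\gamma^2\sum_sw_{ts}^2\Var(a_s)\Big\}.
\end{equation}
A plan is \emph{balanced} if $\E[\phi_t\phi_t^\top\ind\{a_t=i\}]\succeq(\lambda/8)I$ for $i=0,1$ and all of its rounds $t$. Assumptions~\ref{a:w} and \ref{a:b} are in force below.

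\begin{lemma}\label{l:conc}
Fix a plan, $n\ge2$, $B\subset[1,n]$ and $h\ge\log n$. With probability at least $1-e^{-h}$, $\bar V\preceq2V+ChI$.
\end{lemma}

\begin{proof}
The convex distance inequality \citep[Theorem 4.1.1]{tal} states that, for a vector $Y$ with independent components and a measurable set $A$,
\[
\Pr(Y\in A)\Pr\{d_c(Y,A)\ge r\}\le e^{-r^2/4},\qquad
d_c(y,A)=\sup_{\|\xi\|_2\le1}\,\inf_{y'\in A}\sum_t|\xi_t|\,\ind\{y_t\ne y_t'\}.
\]
Fix a unit vector $u$ and let $Y_t=(b_t,a_t)$, which is bounded. Then $F(Y)=\|u\|_V$ is the Euclidean norm of a linear function of $Y$. It is convex, and by \eqref{eq:op} it is $(1+\sqrt L)$-Lipschitz. If $(\nabla_t)$ is a subgradient at $y$, then $F(y)-F(y')\le C\sum_t\|\nabla_t\|_2\ind\{y_t\ne y_t'\}$. Taking $A=\{F\le s\}$ gives $\Pr(F\le s)\Pr(F\ge s+r)\le e^{-cr^2}$ for all $s$ and all $r>0$.

Hence $F$ deviates from its median by $r$ or more with probability at most $4e^{-cr^2}$. In particular, $\|u\|_{\bar V}=(\E F^2)^{1/2}$ exceeds the median by at most $C$. So $\|u\|_{\bar V}\le\|u\|_V+C+r$ with probability at least $1-4e^{-cr^2}$.

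Apply this with $r$ a large multiple of $\sqrt h$ on an $n^{-1/2}$-net of the unit sphere with at most $(3\sqrt n)^d$ points. Both seminorms are $C\sqrt n$-Lipschitz in $u$. With probability at least $1-e^{-h}$ we get $\|u\|_{\bar V}\le\|u\|_V+C\sqrt h$ for all unit $u$. Squaring gives the claim.
\end{proof}

\begin{lemma}\label{l:pop}
There is $c_0>0$ such that every balanced plan has $\bar V\succeq4c_0\sum_{t\in B}(J_t-J_{t-1})I$, and such that the warm-up of Algorithm~\ref{alg1}, with $B=B_0$ and $m\ge2t_0$, has $\bar V\succeq4c_0mI$.
\end{lemma}

\begin{proof}
Let $\bar\kappa_t=\E\kappa_t\in[0,1]$. Because of the intercept, $b_t+u_\gamma\bar\kappa_t=\phi_t^\top(u_{a_t}+u_\gamma\bar\kappa_t\iota)$, and balance gives $\Var(a_s)\ge c$. So the $t$-th term of \eqref{eq:id} is at least
\begin{equation}\label{eq:term}
c\Big\{\sum_{i=0,1}\|u_i+u_\gamma\bar\kappa_t\iota\|_2^2+u_\gamma^2(J_t-J_{t-1})\Big\}.
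\end{equation}
As $J_t-J_{t-1}\le1$, this is at least $c(J_t-J_{t-1})\|u\|_2^2$, which proves the first claim.

The warm-up is a balanced plan. It has $\bar\kappa_t=3/4$ for $t_0<t\le m$, and $\bar\kappa_t=\frac14+\frac12\sum_{s\le m}w_{ts}$ for $m<t\le\tau_0$. Since $\sum_t\sum_{s\le m}w_{ts}\le Lm$, at most $2Lm$ of the latter $(2L+1)m$ rounds have $\bar\kappa_t>1/2$. So there are at least $m/2$ disjoint pairs $t,t'$ with $\bar\kappa_t-\bar\kappa_{t'}\ge1/4$. For each pair, the squared norms in \eqref{eq:term} control first $u_\gamma^2$, by taking a difference, and then $\|u_0\|_2^2+\|u_1\|_2^2$. Each pair therefore contributes at least $c\|u\|_2^2$.
\end{proof}

For Algorithm~\ref{alg1}, put $\varepsilon_k=L\sqrt d\,\|\vartheta_k-\theta\|_2$. It bounds both $|\widehat\Delta_t-\Delta_t|$ and $|\widehat\Delta_{t,T}-\Delta_{t,T}|$ on $B_{k+1}$.

\begin{lemma}\label{l:batch}
Let $\mathcal G_j$ be generated by all contexts, all coins, and the noise before batch $j$. Then $(z_t)_{t\le\tau_j}$ is $\mathcal G_j$-measurable, the errors $(e_t)_{t\in B_j}$ are conditionally independent and centered, and on $\{\nu_j>0\}$,
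\begin{equation}\label{eq:cond}
\E(\|\widehat\theta_j-\theta\|_2^2\mid\mathcal G_j)\le d\sigma^2/\nu_j .
\end{equation}
Moreover, there are constants $C_0,C_1\ge1$ with the following property. If $m\ge C_0\log T$, $\tau_0\le T$ and $\eta\le\eta_1$, there is an event $\cE$ of probability at least $1-3/T$ such that, for all $k$ with $\tau_k\le T$:
\begin{enumerate}
\item[(a)] on $\mathcal M$, we have $\varepsilon_k\le\eta_1$ on $\cE$, and $\E[\varepsilon_k^2\ind_\cE]\le C/m$;
\item[(b)] on $\mathcal M^+$, we also have $\nu_k\ge c_02^km$ on $\cE$, and $\E[\varepsilon_k^2\ind_\cE]\le C/(2^km)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Conditioning.} The batches are deterministic, and the actions in a batch do not use its outcomes. This gives the measurability and independence claims. Given $\mathcal G_j$, the $i$-th coordinate of $\widehat\theta_j-\theta=V_j^{-1}\sum_{t\in B_j}z_te_t$ is subgaussian with variance proxy $\sigma^2(V_j^{-1})_{ii}\le\sigma^2/\nu_j$. This proves \eqref{eq:cond}. Acceptance of batch $j$ is $\mathcal G_j$-measurable, and the accepted values $\nu_j$ at least double. So for any $v>0$,
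\begin{equation}\label{eq:acc}
\E\sum_j\|\widehat\theta_j-\theta\|_2^2\,\ind\{j\text{ is accepted},\ \nu_j\ge v\}\le2d\sigma^2/v .
\end{equation}
Passing from $\widehat\theta_j$ to $\widetilde\theta_j$ adds at most $\sqrt d/T$ to the error. This is absorbed in the bounds below because $2^km\le T$.

\textbf{Step 2: Proof of (a).} For large $C_0$, Lemmas~\ref{l:conc} and \ref{l:pop} give $\nu_0\ge c_0m$ with probability at least $1-1/T$. Next use the subgaussian tails and a union bound over at most $T$ batches. With probability at least $1-1/T$, every completed batch with $\nu_j\ge c_0m$ has $L\sqrt d\,\|\widetilde\theta_j-\theta\|_2\le\eta_1$, for a constant $C_1$ that does not depend on $C_0$. Let $\cE$ be the intersection of these two events. On $\cE$ every accepted batch has $\nu_j\ge c_0m$, so $\varepsilon_k\le\eta_1$. The moment bound is \eqref{eq:acc} with $v=c_0m$.

\textbf{Step 3: Proof of (b).} Take $C_0$ so large that $2\eta_1<l_0$. For $k\ge1$, each value of $(\vartheta_0,\dots,\vartheta_{k-1})\in\Theta^k$ defines a plan up to time $\tau_k$, and there are at most $(3LT)^{dk}$ such plans. On $\cE$ the realized rules satisfy $|S_t-\Delta_t|\le2\eta_1<l_0$ for every context. By \eqref{eq:l0}, the realized plan is then balanced.

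Apply Lemmas~\ref{l:conc} and \ref{l:pop} to every balanced plan in this family, with $B=B_k$, $n=T$ and $h$ a large multiple of $k\log T$. Except with probability $T^{-2}$, all of them satisfy
\[
\lambda_{\min}(V)\ge2c_02^km-Ck\log T\ge c_02^km,
\]
where the last step holds for large $C_0$. Remove these exceptional events from $\cE$. Their total probability is at most $1/T$. On the remaining event $\nu_k\ge c_02^km$, and the batch $j$ that supplies $\vartheta_k$ has $\nu_j\ge\nu_k/2$. Now \eqref{eq:acc} with $v=c_02^{k-1}m$ gives the moment bound.
\end{proof}

\end{document}
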